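# Softmax Attention on Single-Location Regression: A Uniform Risk Formula and Global Convergence up to the Retrieval Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-location regression asks an attention layer to find one informative token among $L$ tokens in $\mathbb R^d$. Dohmatob (2025) derived a mean-field formula for the risk of softmax attention on this task, and studied the gradient dynamics of that approximation when $\log L=o(d)$. We strengthen both results. First, we prove a risk formula that is uniform over all parameters, holds on the phase boundaries, and needs no homogeneity of the link function. It contains a term of order one that the earlier formula misses. Second, for the linear link we analyze the exact population risk, with $L$ up to exponential in $d$. Throughout the retrieval phase and for large $d$, every critical point other than the oracle is a strict saddle. Gradient descent therefore converges to the oracle from almost every initialization. Sufficiently far beyond the retrieval threshold, spurious local minima appear.

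## 1 Introduction

A basic job of an attention layer is to pick one relevant token out of a long context. A theory of this ability should say how well given parameters do the job, and whether training finds good parameters. The normalization in the softmax makes both questions hard, because it couples all the tokens.

Marion et al. [2025] introduced *single-location regression* as a test case. One token, at an unknown position, is shifted along a hidden direction $u_*$. The label depends on its projection on a second hidden direction $v_*$. Dohmatob [2025] studied the student

$$\textbf{Softmax attention:}\qquad f(X;u,v)=\sum_{\ell=1}^L\frac{e^{\lambda x_\ell^\top u}}{\sum_{k}e^{\lambda x_k^\top u}}\,\sigma(x_\ell^\top v),\qquad \lambda=\beta\sqrt d,\tag{1}$$

by viewing the uninformative tokens as a random energy model (REM). Proposition 1 of that paper gives a mean-field formula for the risk when the link $\sigma$ is positively homogeneous. Its Proposition 4 identifies the oracle $(u_*,v_*)$ as the only attractor of the mean-field dynamics for the linear link. The latter result assumes $\log L=o(d)$, and its proof uses $u^\top v=0$.

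A result about the mean-field dynamics does not transfer automatically to the true risk. On large regions of parameter space, the dependence of the risk on $u^\top u_*$ is exponentially weak, so an additive $o(1)$ approximation cannot determine the sign of the gradient. We work with the true risk throughout.

**Main Contributions.**

- *A Uniform Formula for the Risk.* Proposition 1 holds uniformly in $(u,v)$ and at every temperature. It covers homogeneous, polynomial, Lipschitz and step links. It also corrects the earlier formula in the condensed phase and gives the shape of the retrieval transition (Corollary 1).
- *Global Convergence at Exponential Length.* For the linear link, the oracle is the only second-order critical point of the exact risk in the entire retrieval phase (Proposition 2). Gradient flow and gradient descent reach it from almost every initialization (Proposition 3).
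- *Traps Beyond the Threshold.* At every exponential length, all local minimizers have $u$ close to $u_*$. However, spurious ones exist when the sequence is long enough (Proposition 4).

## 2 Related Work

Marion et al. [2025] prove convergence for pointwise attention initialized on the manifold $\mathcal M=\{u^\top v=u^\top v_*=v^\top u_*=0\}$. Pantea and Dieuleveut [2026] do so for an axial variant. Duranthon et al. [2025] show that softmax attention attains the Bayes risk in a scaling with bounded length and signal. They report other local minima off $\mathcal M$ in that scaling, and leave a convergence proof open. Sagitova et al. [2026] study the specialization of several heads. For Gaussian mixtures, Gabet et al. [2026] prove convergence locally and on an invariant subspace. We know of no earlier global convergence theorem for the exact risk of (1) without a restriction to $\mathcal M$.

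The REM is due to Derrida [1981]. It was applied to softmax averages by Lucibello and Mézard [2024] and Zavatone-Veth and Pehlevan [2025], and to our problem by Dohmatob [2025], which is the closest work. Park [2026] proves retrieval thresholds and limits of participation ratios for correlated distractors, with the critical surface excluded from the retrieval result. The REM facts in Appendix A are classical in substance [Bovier et al., 2002], and we prove them in the form we need.

Our use of second-order optimality borrows an idea from low-rank semidefinite programming: a rank-deficient second-order critical point has a positive semidefinite multiplier matrix [Journée et al., 2010, Boumal et al., 2016]. There, convexity of the objective finishes the argument. Here its role is played by estimates specific to the softmax.

## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Fix $\gamma\in(0,1)$, $c:=\sqrt{1-\gamma^2}$ and $\beta>0$. Let $u_*,v_*$ be orthogonal unit vectors. The index $\ell_*$ is uniform on $[L]$. Given $\ell_*$, the tokens are independent, and

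$$x_{\ell_*}\sim\mathcal N(c\sqrt d\,u_*,\gamma^2I_d),\qquad x_\ell\sim\mathcal N(0,I_d)\ \ (\ell\ne\ell_*),\qquad y=\sigma(x_{\ell_*}^\top v_*)+\xi,$$

where $\xi$ is independent centered Gaussian noise. We take $L=L(d)$ with

$$d,L\to\infty,\qquad (\log L)/d\to\alpha\in[0,\infty).\tag{2}$$

**Risk and Overlaps.** For $(u,v)\in S_{d-1}^2$, a pair of unit vectors, set

$$R(u,v):=\mathbb E(f(X;u,v)-y)^2-\mathbb E\xi^2,$$

$$\mu:=u^\top u_*,\quad \nu:=v^\top v_*,\quad \eta:=u^\top v_*,\quad \zeta:=v^\top u_*,\quad \rho:=u^\top v.$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

## 4 A Uniform Mean-Field Approximation

### 4.1 Main Idea: A Random Gate in Front of the REM

Put $n:=L-1$ and

$$b:=\sqrt{2\log n},\qquad r:=\min(\lambda,b),\qquad \tau:=\frac{b^2/2+\lambda r-r^2/2}{\lambda},\qquad \chi:=1-\frac r\lambda .$$

Then $\tau/\sqrt d\to\psi$, where $\psi=\sqrt{2\alpha}$ if $\beta\ge\sqrt{2\alpha}$, and $\psi=\alpha/\beta+\beta/2$ otherwise.

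Together, the distractors compete like one token of score $\tau$. The secret score fluctuates at order one while $\lambda\to\infty$. Its attention weight is therefore close to a random indicator. When that indicator vanishes, the output is a weighted average over the distractors. The expected sum of the squared weights is close to $\chi$, so the average keeps a positive variance in the condensed phase $\beta>\sqrt{2\alpha}$.

### 4.2 Representation of the Risk

**Condition 1.** *The link $\sigma$ is Borel and has at most polynomial growth. Outside some compact interval it is locally Lipschitz, with $|\sigma'|\le C(1+|\sigma|)$ almost everywhere.*

All positively homogeneous links satisfy this condition. So do polynomials, Lipschitz functions, and step functions with finitely many jumps.

**Auxiliary Variables.** Let $(G,G_1,G_2):=(z^\top u,z^\top v,z^\top v_*)$ with $z\sim\mathcal N(0,I_d)$. Its law depends only on $\rho,\eta,\nu$. Let $\hat g$ have the law $\mathcal N(\lambda,1)$ conditioned on $(-\infty,b]$, and let $G_3$ be an independent standard normal. Define

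$$\mathcal E:=\{c\mu\sqrt d+\gamma G>\tau\},\qquad \Xi:=\sigma\big(\rho\hat g+\sqrt{1-\rho^2}\,G_3\big),$$

$$\bar R:=\mathbb E\Big[1_{\mathcal E}\big(\sigma(c\zeta\sqrt d+\gamma G_1)-\sigma(\gamma G_2)\big)^2\Big]+\mathbb E\Big[1_{\mathcal E^c}\big((\mathbb E\Xi-\sigma(\gamma G_2))^2+\chi\operatorname{Var}\Xi\big)\Big].$$

The following is our first main result.

**Proposition 1.** *Assume Condition 1. If $\alpha>0$, then in the limit (2),*

$$\sup_{(u,v)\in S_{d-1}^2}\frac{|R-\bar R|}{1+\bar R}\to0 .$$

*For every $\alpha\ge0$, the same holds with the denominator $1+\sigma(c\zeta\sqrt d)^2+\sigma(\rho r)^2$.*

The proof is in Appendix B. The formula of Dohmatob [2025] corresponds to replacing $1_{\mathcal E}$ by a deterministic logistic weight, $\mathbb E\Xi$ by $\sigma(\rho r)$, and $\chi$ by $0$.

### 4.3 The Oracle Model Across the Phase Transition

At the oracle, $\rho=\zeta=0$, and $G_1=G_2$ is independent of $G$. This gives the following.

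**Corollary 1.** *Under Condition 1,*

$$R(u_*,v_*)=\Phi\Big(\frac{\tau-c\sqrt d}{\gamma}\Big)\Big[\mathbb E\big(\sigma(\gamma G)-\mathbb E\sigma(G)\big)^2+\chi\operatorname{Var}\sigma(G)\Big]+o(1).$$

The transition thus has a Gaussian profile, of width $d^{-1/2}$ in $(\log L)/d$. For the linear link and $c<\psi$, the limit is $\gamma^2+(1-\sqrt{2\alpha}/\beta)_+$, whereas Proposition 2(B) of Dohmatob [2025] gives $\gamma^2$. At $c=\alpha=1/2$ and $\beta=2$, these values are $5/4$ and $3/4$. The location of the transition agrees with that paper.

**Condition 2 (Retrieval phase).** *$c>\psi$. Equivalently, $\alpha<\beta c-\beta^2/2$ when $\beta\le c$, and $\alpha<c^2/2$ when $\beta\ge c$.*

## 5 Learning and Optimization

### 5.1 Preliminaries

In this section $\sigma(t)=t$. Let $\operatorname{grad}R$ be the Riemannian gradient on $S_{d-1}^2$. Projected gradient flow (PGF) is $(\dot u,\dot v)=-\operatorname{grad}R$. Projected gradient descent (PGD) with step size $s$ subtracts $s\operatorname{grad}R$ from $(u,v)$ and then normalizes both vectors.

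A critical point is *second-order critical* if the Riemannian Hessian is positive semidefinite there. Otherwise it is a *strict saddle*.

### 5.2 The Landscape of the Exact Risk

The following is our second main result.

**Proposition 2.** *In the limit (2), the following hold.*

*(A) Under Condition 2, for all large $d$, the only second-order critical point of $R$ on $S_{d-1}^2$ is $(u_*,v_*)$. In particular, it is the unique local minimizer and the unique global minimizer.*

*(B) For every $\alpha\ge0$, we have $\|u-u_*\|\to0$ uniformly over the second-order critical points.*

*Proof Sketch.* Second-order optimality yields a few scalar inequalities among the overlaps. We split according to the mean attention $P$ on the secret token. If $P\to0$, log-concavity of the softmax gives relative estimates, which show that the risk decreases with $\mu$. If $P$ stays away from $0$ and $1$, the same conclusion reduces to an inequality for the Gaussian Mills ratio. In both cases $\mu\to1$ follows. If $P\to1$, a coercivity estimate forces $(u,v)=(u_*,v_*)$ exactly. Appendices C and D contain the full proof. □

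### 5.3 Convergence from Almost Every Initialization

**Proposition 3.** *Under Condition 2, for all large $d$, PGF converges to $(u_*,v_*)$ from almost every point of $S_{d-1}^2$. The same holds for PGD with any fixed step size $s\in(0,s_0)$, for some $s_0=s_0(d,L,\beta,\gamma)>0$. Moreover, $R(u_*,v_*)\to0$. If instead $c<\psi$, then $\inf R\ge\gamma^2-o(1)$.*

The proof is in Appendix E. Apart from the boundary $c=\psi$, gradient descent therefore solves the task exactly when some choice of parameters does.

### 5.4 Spurious Minima Beyond the Threshold

Condition 2 cannot simply be removed from Proposition 2(A). We prove the following in Appendix F.

**Proposition 4.** *If $\alpha>\beta c+3\beta^2$, then for all large $d$ the risk has a local minimizer other than $(u_*,v_*)$. There is also a nonempty open set of initializations from which PGF does not converge to $(u_*,v_*)$.*

## 6 Concluding Remarks

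We have given a risk formula valid on the whole parameter space. For the linear link, we have shown that training succeeds throughout the retrieval phase, without initialization on a special manifold.

**Limitations and Future Directions.** The optimization results concern the population risk and the linear link, and they require $L\to\infty$. They give no bound on the training time. The exact value of $\alpha$ at which spurious minima first appear remains open.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Ann. Probab.*, 2002.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
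- E. Dohmatob. Understanding softmax attention layers: Exact mean-field analysis on a toy problem. *NeurIPS*, 2025.
- O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová. Statistical advantage of softmax attention: Insights from single-location regression. arXiv:2509.21936, 2025.
- S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798, 2026.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 2024.
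- P. Marion, R. Berthier, G. Biau, C. Boyer. Attention layers provably solve single-location regression. *ICLR*, 2025.
- A.-T. Pantea, A. Dieuleveut. Understanding axial attention in TSFMs through single location regression. arXiv:2610.40188, 2026.
- H. Park. Beyond multiplicity correction: Sharp retrieval thresholds for attention with correlated distractors. arXiv:2610.34682, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- J. Zavatone-Veth, C. Pehlevan. Nadaraya–Watson kernel smoothing as a random energy model. *J. Stat. Mech.*, 2025.

# Appendix

**Conventions.** Constants $C$ do not depend on $d,u,v$, and $d$ is always large. We prove uniform statements along an arbitrary sequence of parameters, passing to subsequences freely. Note that $r\to\infty$ and $b=O(r)$.

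Relabel the secret token as $x_0=c\sqrt d\,u_*+\gamma z$ and the others as $x_1,\dots,x_n$. Put $a:=c\mu\sqrt d$, $m:=c\zeta\sqrt d$ and $g_i:=x_i^\top u$, so that $g_0=a+\gamma G$. With sums over $1\le i\le n$, define

$$T:=\frac1\lambda\log\sum e^{\lambda g_i},\qquad q_i:=e^{\lambda(g_i-T)},\qquad S:=\sum q_ig_i,\qquad Y:=\sum q_i^2 .$$

The weight of the secret token is $p:=(1+e^{-\lambda(g_0-T)})^{-1}$, and $\bar p:=1-p$.

## A Estimates for the Random Energy Model

**Lemma 1.**

*(a) For $0<\delta\le1$, $\ \mathbb P(|T-\tau|>\delta)\le Cb\,e^{-r\delta/2}$.*

*(b) For bounded continuous $h$, $\ \sum q_ih(g_i-r)-\mathbb Eh(\hat g-r)\to0$ in probability.*

*(c) For real $\theta$, $\ \mathbb E\sum q_ie^{\theta(g_i-r)}\le e^{C|\theta|+\theta^2/2}$. Hence $\|S-r\|_q\le C\sqrt q$ for $q\ge1$.*

*(d) $\mathbb EY=\chi+O(1/\lambda)$.*

*Proof.* (a) We have $\mathbb P(\max g_i>b+\delta/2)\le e^{-b\delta/2}$. Since $(\lambda-r)b=(\lambda-r)r$,

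$$\mathbb E\sum e^{\lambda g_i}1_{g_i\le b+\delta/2}\le n\,e^{r^2/2+(\lambda-r)(b+\delta/2)}\le e^{\lambda\tau+\lambda\delta/2}.$$

Markov's inequality gives the upper tail.

The number of $g_i$ above $r-\delta/2$ is binomial, with mean at least $e^{b\delta/2}/(Cb)$. By Chebyshev's inequality, it is at least half its mean except with probability $Cbe^{-b\delta/2}$. In that case

$$e^{\lambda T}\ge\tfrac n2\Phi(-r)e^{\lambda(r-\delta/2)}\ge e^{\lambda\tau-\lambda\delta/2}/(Cr).$$

This gives $T\ge\tau-\delta$ unless $e^{\lambda\delta/2}<Cr$, and then the claimed bound is trivial.

(b) The variable $\hat g-r$ has uniformly Gaussian tails, and tends to $0$ in probability if $\lambda-b\to\infty$. Also $\mathbb P(\max g_i>b)\le n\Phi(-b)\to0$.

Suppose first that $\lambda-b\le b^{1/4}$. The ratio

$$\frac{\mathbb E[e^{2\lambda g_1}1_{g_1\le b}]}{n\,\mathbb E[e^{\lambda g_1}1_{g_1\le b}]^2}=e^{\lambda^2-b^2/2}\frac{\Phi(b-2\lambda)}{\Phi(b-\lambda)^2}$$

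is at most $4e^{-b^2/18}$ if $\lambda\le2b/3$. Otherwise, the Mills bounds show that it is at most $C(1+(\lambda-b)_+)^2/b$. So it tends to zero. Apply Chebyshev's inequality to the numerator and denominator of $\sum q_ih(g_i-r)$, both truncated at $b$.

Suppose next that $\lambda-b>b^{1/4}$, so $r=b$. With probability tending to one, $\max g_i\ge b-2(\log b)/b$ and $\sum e^{bg_i}\le be^{b^2}$. For fixed $\delta>0$ we then get

$$\sum_{g_i<b-\delta}q_i\le b^3\exp\big(-(\lambda-b)(\delta-2(\log b)/b)\big)\to0 .$$

Both terms in (b) thus tend to $h(0)$.

(c) The function $nq_1$ is a log-concave probability density with respect to the standard Gaussian measure on $\mathbb R^n$. Under such a density, every 1-Lipschitz function $\Psi$ satisfies $\mathbb Ee^{\theta(\Psi-\mathbb E\Psi)}\le e^{\theta^2/2}$. This is the Bakry–Émery criterion with Herbst's argument [Ledoux, 2001]. By (b), $g_1-r$ is tight under this law, so its mean is $O(1)$. This proves the first claim, and Jensen's inequality gives the second.

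(d) Gaussian integration by parts gives $\mathbb ES=\lambda(1-\mathbb EY)$. Now use (c). □

The density of $g_0$ is bounded, so (a) implies

$$p-1_{g_0>\tau}\to0\quad\text{in probability, uniformly in }a\in\mathbb R.\tag{3}$$

## B Proof of Proposition 1

Write $f=pf_1+\bar pf_2$, with $f_1=\sigma(m+\gamma G_1)$ and $f_2=\sum q_i\sigma(x_i^\top v)$. Let $\omega:=1+|\sigma|$ and $\omega_2:=\omega(\rho r)$. By Condition 1, $\log\omega$ is locally bounded and is Lipschitz on both tails. Hence

$$\omega(x+x')\le Ce^{C|x'|}\omega(x).\tag{4}$$

With Lemma 1(c), this gives $\|f_1\|_4\le C\omega(m)$ and $\|f_2\|_4\le C\omega_2$.

**Step 1: The distractors.** We claim that

$$\mathbb Ef_2=\mathbb E\Xi+o(\omega_2),\qquad \operatorname{Var}f_2=\chi\operatorname{Var}\Xi+o(\omega_2^2),\qquad \omega_2\le C(1+|\mathbb E\Xi|).\tag{5}$$

Let $h(x):=\sigma(\rho r+x)/\omega_2$ and $h_j(x):=\mathbb E[h(\rho x+\sqrt{1-\rho^2}G_3)^j]$ for $j=1,2$. These functions are bounded by $Ce^{C|x|}$.

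Along a subsequence, $h_1$ and $h_2$ converge locally uniformly to continuous functions. If $|\rho|\le1/2$, this follows by differentiating the Gaussian density and applying the Arzelà–Ascoli theorem. Otherwise $|\rho r|\to\infty$. Then on each compact interval $h$ is eventually Lipschitz, with a constant independent of $d$. So $h$ converges along a subsequence, and dominated convergence applies to $h_1,h_2$.

Given the scores, $f_2/\omega_2$ has mean $\sum q_ih_1(g_i-r)$ and variance $\sum q_i^2(h_2-h_1^2)(g_i-r)$. By Lemma 1(b,c), the conditional mean equals $\mathbb E\Xi/\omega_2+o(1)$ in $L^2$. For the conditional variance there are two cases.

- If $\chi\to0$, its expectation is at most $C(\mathbb EY)^{1/2}\to0$, by Cauchy–Schwarz and Lemma 1(c,d).
- If $\chi$ has a positive limit, then $\hat g-r\to0$. By Lemma 1(b,c,d), its expectation is $\chi\,(h_2-h_1^2)(0)+o(1)=\chi\operatorname{Var}\Xi/\omega_2^2+o(1)$.

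This proves the first two claims in (5). For the third, suppose $\omega_2\to\infty$. Then $|\rho r|\to\infty$, and by (4) the continuous limit of $h$ has no zero. So $\mathbb E\Xi/\omega_2$ stays away from zero.

**Step 2: A hard gate.** Let

$$\tilde f:=1_{\mathcal E}f_1+1_{\mathcal E^c}f_2,\qquad \Gamma:=1+\mathbb E[1_{\mathcal E}f_1^2]+\mathbb P(\mathcal E^c)\omega_2^2 .$$

Since $\mathbb E\sigma(\gamma G_2)^2\le C$, (5) gives $\Gamma\le C(1+\bar R)$. Since $f_2$ is independent of $x_0$, (5) also gives

$$\mathbb E(\tilde f-\sigma(\gamma G_2))^2=\bar R+o(\Gamma).$$

**Step 3: Removing the gate.** We have $f-\tilde f=(p-1_{\mathcal E})(f_1-f_2)$. By (3) and the fourth-moment bounds, $\|f-\tilde f\|_2=o(\omega(m)+\omega_2)$. This proves the second assertion of the proposition.

Now let $\alpha>0$, $\delta=d^{-1/4}$ and $\mathcal I=\{|g_0-\tau|\le2\delta\}$. Outside $\mathcal I\cup\{|T-\tau|>\delta\}$ we have $|p-1_{\mathcal E}|\le e^{-\lambda\delta}$. The fourth moments of $f_1,f_2$ are at most polynomial in $d$, while $\mathbb P(|T-\tau|>\delta)$ decays faster than any power of $d$. Thus

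$$\|f-\tilde f\|_2^2\le o(1)+2\mathbb E[1_{\mathcal I}f_1^2]+C\,\mathbb P(\mathcal I)\,\omega_2^2 .$$

Let $t=(\tau-a)/\gamma$. If $|t|>\log d$, then $\mathbb P(\mathcal I)$ also decays faster than any power. Otherwise, by (4), both $\varphi(x)$ and $\mathbb E[\omega(m+\gamma G_1)^2\mid G=x]$ vary by a bounded factor on $|x-t|\le1/\log d$. Compare $\mathcal I$ with the right half of this interval for the first term, and with the left half for the second. Both terms are then $O(\delta\log d)\,\Gamma$.

Hence $\|f-\tilde f\|_2^2=o(1+\bar R)$, and the triangle inequality completes the proof. □

## C The Exact Risk and Its Optimality Conditions

From now on $\sigma(t)=t$. Define

$$\Delta:=S-\gamma G,\qquad V:=S-p\Delta=\gamma G+\bar p\Delta .$$

The following are functions of $a$ alone, and a prime denotes $\partial/\partial a$:

$$P:=\mathbb Ep,\quad M:=\mathbb Ep^2,\quad N:=\mathbb E[\gamma^2p^2+\bar p^2Y],\quad B:=\mathbb E[pV],\quad D:=\mathbb EV^2-N,\quad F:=(\mathbb EV)'.$$

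Let $\Theta$ be a polynomial in $p$, and $\Pi$ a polynomial in $G,S,Y$. Taking $g_0$ as the variable of integration shows that $\mathbb E[\Theta\Pi]$ is an entire function of $a$, and that

$$(\mathbb E[\Theta\Pi])'=\gamma^{-1}\mathbb E[\Theta\,(G\Pi-\partial_G\Pi)].\tag{6}$$

Since $\partial_ap=\lambda p\bar p>0$, we also have

$$P'=\lambda(P-M),\qquad N'\le\gamma^2M'.\tag{7}$$

**Lemma 2.** *Let $K:=Mm^2+2Bm\rho+D\rho^2$, $Q:=P'm+F\rho$ and $W:=P\nu+Q\eta$. Then $\mathbb Ef^2=N+K$ and $\mathbb E[f\,x_0^\top v_*]=\gamma^2W$. Consequently*

$$R=\gamma^2+N+K-2\gamma^2W.\tag{8}$$

*Proof.* Split $v$ into $\rho u$ and $v-\rho u$. Given all the scores, $f$ has mean $pm+\rho V$ and variance $(1-\rho^2)(\gamma^2p^2+\bar p^2Y)$. This gives $\mathbb Ef^2$. Gaussian integration by parts in $z$ along $v_*$ gives

$$\mathbb E[f\,x_0^\top v_*]=\gamma^2\,\mathbb E\big[p\nu+\eta\,(\partial_ap)(m-\rho\Delta)\big]=\gamma^2W.\qquad\square$$

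Treat $a,m,\rho,\nu,\eta$ as independent variables in (8). Then

$$Z_1:=\tfrac12\partial_mR=Mm+B\rho-\gamma^2\eta P',\qquad Z_2:=\tfrac12\partial_\rho R=Bm+D\rho-\gamma^2\eta F,$$

$$R'=N'+M'm^2+2B'm\rho+D'\rho^2-2\gamma^2\big(P'\nu+\eta(P''m+F'\rho)\big).\tag{9}$$

At a critical point there are Lagrange multipliers $\kappa_u,\kappa_v$ such that

$$\kappa_uu+Z_2v=\gamma^2Qv_*-\tfrac12c\sqrt d\,R'u_*,\qquad Z_2u+\kappa_vv=\gamma^2Pv_*-c\sqrt d\,Z_1u_*.\tag{10}$$

**Lemma 3.** *Let $d\ge5$ and $\varepsilon:=\sqrt{1-\mu^2}$. At a second-order critical point:*

1. *$K+\kappa_v=\gamma^2W$.*
2. *$\kappa_v>0$, $W>0$ and $\kappa_vW\ge\gamma^2P^2$.*
3. *$K-2\gamma^2\eta Q+\kappa_v(1-\nu^2)\le0$.*
4. *$c\sqrt d\,(1-\mu)R'\ge2K-4\gamma^2W+2\gamma^2P(1+\nu)$.*
5. *$|Q|\varepsilon\le W+P$.*
6. *$\gamma^2W\le2$, $|K|\le2$ and $\kappa_v\le3$.*

*Proof.* Let $H:=\begin{pmatrix}\kappa_u&Z_2\\Z_2&\kappa_v\end{pmatrix}$. Choose a unit vector $w$ orthogonal to $u,v,u_*,v_*$. In the tangent direction $(t_1w,t_2w)$, no overlap changes to first order. The Hessian of the Lagrangian $R+\kappa_u\|u\|^2+\kappa_v\|v\|^2$ in this direction is therefore $2(t_1,t_2)H(t_1,t_2)^\top$. So $H\succeq0$. Taking inner products of (10) with $v_*$ gives

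$$H(\eta,\nu)^\top=\gamma^2(Q,P)^\top.\tag{11}$$

*Item 1.* Take the inner product of the second equation in (10) with $v$, and use $Z_1m+Z_2\rho=K-\gamma^2\eta Q$.

*Item 2.* By (11), $(\eta,\nu)H(\eta,\nu)^\top=\gamma^2W$. Cauchy–Schwarz for the form $H$ gives $(\gamma^2P)^2\le\kappa_v\gamma^2W$. Both factors are nonnegative, and $P>0$.

*Item 3.* By item 1 and (11),
$$K-2\gamma^2\eta Q=\gamma^2P\nu-\gamma^2Q\eta-\kappa_v=-\kappa_v(1-\nu^2)-\kappa_u\eta^2 .$$

*Item 4.* Replace $R$ in the Lagrangian by its linearization in the five overlaps at the given point. The result is a quadratic function on $\mathbb R^{2d}$. It is convex because $H\succeq0$, and it is stationary at $(u,v)$. So its value at $(u_*,v_*)$ is at least its value at $(u,v)$:
$$c\sqrt d\,R'(1-\mu)-2\gamma^2P(1-\nu)+2\gamma^2Q\eta-2(Z_1m+Z_2\rho)\ge0 .$$
This rearranges to item 4.

*Item 5.* Let $\tilde u,\tilde v$ be the projections of $u,v$ on $u_*^\perp$. Project the two equations in (10) and add them with weights $\eta$ and $\nu$. By (11), $Q\tilde u+P\tilde v=Wv_*$. Finally, $\|\tilde u\|=\varepsilon$ and $\|\tilde v\|\le1$.

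*Item 6.* Since $N\le1$, items 1 and 2 give $\mathbb Ef^2\le1+\gamma^2W\le1+\|f\|_2$. Hence $\gamma^2W\le\|f\|_2\le2$. Also $-1\le-N\le K\le\gamma^2W$, and item 1 bounds $\kappa_v$. □

## D Proof of Proposition 2

Take any sequence of second-order critical points along which $P$ converges. We show that $\mu\to1$ if the limit is less than one, and that the points eventually equal $(u_*,v_*)$ if the limit is one.

### D.1 The Secret Token Is Rarely Selected: $P\to0$

Here $\tilde O(x)$ denotes a quantity bounded in absolute value by $Cx\log^C(1/P)$.

**Step 1: Estimates valid at any point.** Hölder's inequality gives $\mathbb E[p|\Pi|]\le P^{1-1/q}\|\Pi\|_q$. Take $q=\log(1/P)$, and use (6) and Lemma 1(c). We obtain

$$P'=\tilde O(P),\qquad B,B',F,F'=\tilde O(rP),\qquad D'=\tilde O(r^2P),\qquad D=(1+o(1))r^2.\tag{12}$$

Let $k:=P'/P$, so $k=\tilde O(1)$. The weight $p$ is jointly log-concave in the scores. Marginals of log-concave functions are log-concave [Prékopa, 1973], so $P$ is log-concave in $a$. On the other hand, $e^{a^2/2\gamma^2}P(a)$ is the Laplace transform of a positive measure, so it is log-convex. Together with (7), this gives

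$$-\gamma^{-2}\le k'\le0,\qquad M=P(1-k/\lambda),\qquad M'\le kM+\frac{P}{\gamma^2\lambda},\qquad P''=(k^2+O(1))P.\tag{13}$$

Moreover, $k\to\infty$. Indeed, for fixed $t$, (3) shows that eventually $a<\tau+\gamma t$. By (3) and (6), $k(a)\ge k(\tau+\gamma t)\to\varphi(t)/(\gamma\Phi(t))$. This limit is unbounded as $t\to-\infty$.

**Step 2: The size of $m$ and $\rho$.** Put $m_0:=r\rho$. From $K\le\gamma^2W$, (12) and Young's inequality,

$$Mm^2+\tfrac12m_0^2\le\tilde O(P)(1+|m|)+\tilde O(P^2)m^2 .$$

If $k\le\lambda/2$, then $M\ge P/2$, so $m=\tilde O(1)$. If $k>\lambda/2$, then $|m|\le\sqrt d\le2k/\beta=\tilde O(1)$. In both cases the display gives $m_0=\tilde O(\sqrt P)$.

Therefore $Bm\rho$, $B'm\rho$, $F\rho$, $F'\rho$ and $D'\rho^2$ are all $\tilde O(P^{3/2})$. They remain $o(P)$ after multiplication by $k$. In particular, Lemma 3(1,2) gives

$$0\le Mm^2\le K+o(P)\le\gamma^2(W-P^2/W)+o(P).\tag{14}$$

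**Step 3: The sign of $R'$.** Insert (7) and (13) in (9), and use $M\le P$:

$$R'\le k\,(\gamma^2P+Mm^2-2\gamma^2W)+CP\,(1+|\eta m|+m^2/\lambda).$$

We have $|\eta|\le\varepsilon$ and $|m|/\lambda\le C|\zeta|\le C(\varepsilon+|\rho|)$. Also $m\rho\to0$, and Lemma 3(5) gives $kP|m|\varepsilon\le W+2P$. So the last term is $O(W+P)$. By (14),

$$R'\le-\gamma^2k\,\big(W+P^2/W-P-o(P)\big)+O(W+P).$$

Now $W+P^2/W-P\ge\max(P,W/2)\ge(W+P)/3$, and $k\to\infty$. Hence eventually $R'\le-\gamma^2k(W+P)/4$.

On the other hand, Lemma 3(4) and (14) give $c\sqrt d(1-\mu)R'\ge-4\gamma^2(W+P)$. Thus $c\sqrt d\,(1-\mu)k\le16$, and $\mu\to1$.

### D.2 The Critical Window: $\lim P\in(0,1)$

Define

$$e(t):=\frac{\varphi(t)}{\Phi(-t)}-t,\qquad J(t):=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}=\varphi(t)\big(e(t)+e(-t)\big),\qquad j(t):=e(t)^2-e(-t)^2 .$$

**Lemma 4.** *Suppose that $0<\nu\le1$, $\eta^2\le1-\nu^2$ and $\nu\eta^2J(t)\ge\Phi(t)(1-\nu^2)$. Then $2\nu+\eta^2j(t)>1$.*

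*Proof.* The case $\nu=1$ is clear. Otherwise the hypotheses give $\nu\ge\Phi(t)/J(t)$.

We have $e>0$ and $e'(t)=-\operatorname{Var}(G\mid G>t)\in(-1,0)$. Also $(\log J)'(t)=e(t)-e(-t)$, so $J\le J(0)=2/\pi$. We use the following numerical values:

$$e(0)<0.8,\quad e(0.4)<0.67,\quad e(-0.4)>0.96,\quad \Phi(0.4)>2/\pi,\quad \Phi(-0.4)>1/\pi .$$

Let $t\ge0$. Then $\nu\ge\pi/4$ and $\Phi(t)\le2/\pi$, so $t<0.4$. Hence $|j|\le(e(0)+t)^2-(e(0)-t)^2<1.28$, and

$$2\nu+\eta^2j\ge\pi/2-1.28\,(1-\pi^2/16)>1 .$$

Let $t<0$. Then $j>0$, so we may assume $\nu\le1/2$. This forces $\Phi(t)\le1/\pi$, so $t<-0.4$. Since $\varphi(t)/\Phi(t)<e(t)+e(-t)$,

$$\frac{\Phi(t)\,j}{J}\ge\frac{e(t)-e(-t)}{e(t)+e(-t)}\ge\frac{0.29}{1.63}>\frac16 .$$

Therefore

$$2\nu+\eta^2j-1\ge2\nu+\frac{1-\nu^2}{6\nu}-1=\frac{11\nu^2-6\nu+1}{6\nu}>0.\qquad\square$$

Suppose that $\mu$ stays bounded away from $1$ along a subsequence. By (3), $(a-\tau)/\gamma$ converges to some finite $t$, and so $\mu>0$ eventually. Abbreviate $\Phi=\Phi(t)$ and $\varphi=\varphi(t)$.

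In every $L^q$ with $q<\infty$, we have $p\to1_{G>-t}$ and $S/r\to1$. Using (6) for the derivatives, we obtain

$$P,\,M\to\Phi,\qquad B/r,\ B'/r\to0,\qquad D/r^2\to1-\Phi,$$

$$P',\ M',\ -D'/r^2,\ -F/r\to\varphi/\gamma,\qquad P'',\ -F'/r\to-t\varphi/\gamma^2 .$$

Since $K\le2$, both $m$ and $m_0=r\rho$ are bounded. Pass to limits of $m,m_0,\nu,\eta$, denoted by the same letters. As $\rho\to0$, the limits satisfy $\eta^2+\nu^2\le1$.

Take inner products of the second equation in (10) with $u-\mu u_*$ and with $u_*$:

$$\varepsilon^2Z_2=\gamma^2P\eta-\kappa_v(\rho-\mu\zeta),\qquad c\sqrt d\,Z_1=-Z_2\mu-\kappa_v\zeta .$$

Thus $Z_2$ is bounded, $Z_2/r\to0$ and $Z_1\to0$. In the limit this reads

$$m=\gamma\eta\varphi/\Phi,\qquad m_0=-\gamma\eta\varphi/(1-\Phi).$$

It follows that $K\to\gamma^2\eta^2J$, $W\to\Phi\nu+\eta^2J$ and $\kappa_v\to\gamma^2\Phi\nu$. Lemma 3(2) then gives $\nu>0$ and $\nu\eta^2J\ge\Phi(1-\nu^2)$. By (7), (9) and Lemma 4,

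$$\limsup R'\le\frac\varphi\gamma\Big[\gamma^2-2\gamma^2\nu+m^2-m_0^2+2\gamma\eta t(m-m_0)\Big]=\gamma\varphi\,\big[1-2\nu-\eta^2j(t)\big]<0 .$$

The left side of Lemma 3(4) therefore tends to $-\infty$, while its right side is bounded. This contradiction shows that $\mu\to1$.

### D.3 The Secret Token Is Almost Always Selected: $P\to1$

Let $\bar P:=1-P$ and $U:=\mathbb E\bar p^2$. Now $\tilde O$ hides powers of $\log(1/\bar P)$. We have $\mathbb EV=\mathbb E[\bar p\Delta]$ and $B=\mathbb E[\bar p(\Delta-V)]$. So the argument for (12) shows that $P'$, $B/r$ and $F/r$ are $\tilde O(\bar P)$.

**Step 1: These quantities are $o(\sqrt U)$.** Let $\bar k:=P'/\bar P$. By (7), $U=\bar P(1-\bar k/\lambda)$. If $\bar k\le\lambda/2$, then $U\ge\bar P/2$, and the claim follows.

Otherwise, (6) shows that $G$ has mean $-\gamma\bar k$ under the density $\bar p/\bar P$. The Jensen and Cauchy–Schwarz inequalities give

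$$\bar Pe^{\theta\gamma\bar k}\le\mathbb E[\bar pe^{-\theta G}]\le\sqrt U\,e^{\theta^2}.$$

Taking $\theta=\gamma\bar k/2$, we get $\sqrt U\ge\bar Pe^{\gamma^2\lambda^2/16}$. The event $\{g_1\ge0,\,G\le0\}$ shows that $\bar P\ge e^{-\beta d}/8$. So the logarithmic factors are polynomial in $d$, and the claim follows again.

**Step 2: Curvature in $\rho$.** Gaussian integration by parts gives $\mathbb E[G\bar p\Delta]=\gamma(F-\bar P)$. Expanding $\mathbb EV^2$ and $N$, we find

$$D=2\gamma^2F+D_2,\qquad D_2:=\mathbb E[\bar p^2(\Delta^2-\gamma^2-Y)].$$

The entropy of $(q_i)$ is $\lambda(T-S)\le\log n$. Hence $\Delta\ge T-\gamma G-b^2/(2\lambda)$. Also $\bar p^2$ is an increasing function of $T-\gamma G$, so these two variables are positively correlated. Finally, $T$ is a 1-Lipschitz function of the scores, so $\operatorname{Var}T\le1$, and $\mathbb ET=\tau+O(1)$ by Lemma 1(a). Since $\tau-b^2/(2\lambda)\ge r/2$,

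$$\mathbb E[\bar p^2\Delta]\ge U\,(r/2-O(1))\ge Ur/3 .$$

By Cauchy–Schwarz, $D_2\ge U(r^2/9-2)\ge Ur^2/10$.

**Step 3: Coercivity.** Let $\varrho:=r\sqrt U\,|\rho|$ and $w:=\|v-v_*\|$. By Step 1, each of $|B\rho|$, $|F\rho|$ and $|P'\rho|$ is at most $o(1)\varrho$. Hence

$$2\ge K\ge m^2/2+\varrho^2/10-o(1)\varrho\,(1+|m|).$$

So $m$ and $\varrho$ are bounded, and $Q\to0$. By Lemma 3(2,6), $W$ and $\kappa_v$ are bounded away from zero. Thus $\nu>0$ eventually, and $1-\nu^2\ge1-\nu=w^2/2$. Lemma 3(3) now yields

$$0\ge Mm^2+D_2\rho^2+\tfrac12\kappa_vw^2+2Bm\rho+2\gamma^2F\rho(\rho-\eta)-2\gamma^2P'\eta m .$$

We have $|\rho-\eta|=|u^\top(v-v_*)|\le w$. So the last three terms are at most $o(1)(m^2+\varrho^2+w^2)$ in absolute value. The first three sum to at least a fixed positive multiple of $m^2+\varrho^2+w^2$. Hence $m=\varrho=w=0$ for large $d$. That is, $v=v_*$ and $\rho=\eta=0$.

At such a point, $R'=(\mathbb E[\bar p^2(\gamma^2+Y)])'<0$, while the right side of Lemma 3(4) vanishes. Therefore $\mu=1$.

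### D.4 Conclusion

In all three cases $\mu\to1$, which proves (B). Under Condition 2, $\mu\to1$ implies $a-\tau\to\infty$, and so $P\to1$ by (3). Only the case in D.3 can then occur. Thus no sequence of second-order critical points differs from the oracle infinitely often. A global minimizer exists by compactness and is second-order critical. This proves (A). □

## E Proof of Proposition 3

Fix a large $d$. We use two published results.

- *Convergence* (Łojasiewicz's theorem and its discrete version; see Absil et al. [2005]). Let $\Psi$ be real-analytic on a Euclidean space. Every bounded trajectory of its gradient flow converges. So does every bounded sequence $(x_k)$ such that $\Psi(x_k)-\Psi(x_{k+1})\ge\frac12\|\nabla\Psi(x_k)\|\|x_{k+1}-x_k\|$, and such that $\Psi(x_{k+1})=\Psi(x_k)$ implies $x_{k+1}=x_k$.
- *Saddle avoidance* [Lee et al., 2017, Theorem 2]. Consider a $C^1$ self-map of a manifold whose differential is everywhere invertible. The points whose orbits converge to a fixed point where the differential has spectral radius greater than one form a null set.

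Formula (8) extends $R$ analytically to $\mathbb R^{2d}$. The analytic function

$$\Psi:=R-\tfrac12(\|u\|^2-1)\,u^\top\nabla_uR-\tfrac12(\|v\|^2-1)\,v^\top\nabla_vR$$

satisfies $\Psi=R$ and $\nabla\Psi=\operatorname{grad}R$ on $S_{d-1}^2$. A PGD step has length at most $s\|\operatorname{grad}R\|$. By Taylor's formula and compactness, it decreases $R$ by at least $\frac s2\|\operatorname{grad}R\|^2$ when $s$ is small. So PGF and PGD both converge to critical points.

The time-one map of PGF is a diffeomorphism. For small $s$, the PGD map is $C^1$-close to the identity, so its differential is invertible. At a critical point, the two differentials are $e^{-\operatorname{Hess}R}$ and $I-s\operatorname{Hess}R$. Both have spectral radius greater than one at a strict saddle. So for almost every initialization the limit is second-order critical, and Proposition 2(A) identifies it. Corollary 1 gives $R(u_*,v_*)\to0$.

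If $c<\psi$, then $\alpha>0$ and $\mathbb P(\mathcal E)\to0$ uniformly. Hence $\bar R\ge\inf_x\mathbb E[1_{\mathcal E^c}(x-\gamma G_2)^2]=\gamma^2-o(1)$. Now apply Proposition 1. □

## F Proof of Proposition 4

Let $|a|\le c\sqrt d$. Since $e^{\lambda a}\le n$, two applications of Jensen's inequality give

$$P\ge e^{\mathbb E\log p}\ge e^{\lambda a-\lambda^2/2}/(2n).$$

Next, $p\le e^{\lambda(g_0-T)}$ and $e^{\lambda T}\ge ne^{\lambda\bar g}$, where $\bar g$ is the average of $g_1,\dots,g_n$. Computing Gaussian exponential moments, we get

$$M\le Cn^{-2}e^{2\lambda a+2\lambda^2},\qquad \mathbb E[pY]\le n^{-2}e^{\lambda a+5\lambda^2/2}.$$

So $M/P$ and $\mathbb E[pY]/P$ are at most $Ce^{(\beta c+3\beta^2)d}/n$, which is exponentially small. The same is true of $P\le M/P$. Also $\log(1/P)=O(d)$ and $P'/P=\lambda(1-M/P)$.

Put $\Lambda:=\beta cd$, $x:=2\Lambda(1-\mu)$, $P_*:=P(c\sqrt d)$ and $R_\infty:=\gamma^2+\mathbb EY$. Uniformly for $2\le x\le3$, we have $P=(1+o(1))P_*e^{-x/2}$ and $\Lambda\varepsilon^2=x+o(1)$. By (8) and (12),

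$$R-R_\infty=D\rho^2+O(d^CP|\rho|)-2\gamma^2P\,\big(\nu+\Lambda\eta\zeta+o(1)\big).\tag{15}$$

**A low point with $x=3$.** Take $u=\mu u_*+\varepsilon v_*$ and $v=\varepsilon u_*-\mu v_*$. Then $\rho=0$ and $\nu+\Lambda\eta\zeta=-\mu+\Lambda\varepsilon^2\to2$. Hence

$$R-R_\infty=-2\gamma^2P_*\,(2e^{-3/2}+o(1)).$$

**A barrier at $x=2$.** Consider any point with $x=2$ and $R\le R_\infty$. By (15), $\rho$ is exponentially small. Since $|\zeta|\le\varepsilon+|\rho|$, we have $\Lambda\zeta^2=O(1)$. With $\tilde u,\tilde v$ the projections on $u_*^\perp$,

$$(\nu+\Lambda\eta\zeta)^2\le\|\tilde v+\Lambda\zeta\tilde u\|^2\le1+\Lambda\zeta^2(\Lambda\varepsilon^2-2\mu)+o(1)=1+o(1).$$

So $R-R_\infty\ge-2\gamma^2P_*(e^{-1}+o(1))$ on all of $\{x=2\}$.

Since $2e^{-3/2}>e^{-1}$, the open set $\{x>2,\ R<\min_{x=2}R\}$ is nonempty for large $d$. PGF cannot leave this set, whereas the oracle has $x=0$. The minimum of $R$ over the compact set $\{x\ge2\}$ is attained in this open set, so it is a local minimizer different from the oracle. □
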